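# On the Reverse Gap between Structured-Closed-Loop and Structured-Controller Design: a $\sqrt N$ Threshold under Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality can be imposed on the closed loop of a distributed system or on the transfer matrix of its controller. Jensen and Bamieh showed that under relative feedback the first choice can be infinitely more costly than the second. We exhibit a gap in the opposite direction and determine the order of its exponent. The example is an explicit output feedback plant on a ring of $N$ identical third-order subsystems with nearest neighbor coupling. A relative controller with closed loops of band size two achieves bounded $\mathcal H_2$ cost per site. Over finite-dimensional LTI controllers whose transfer matrix has band size $b$, with $1\le b\le N/4$, the optimal cost is $\exp(\Theta(N/b^2))$ up to constant factors. A band size of order $\sqrt N$ is therefore necessary and sufficient for bounded cost. For $b\ge25$ the upper bound is achieved by a relative controller, which is stable when $N$ is odd. Spatially-invariant controllers need a band size of order at least $N/\log^2N$.

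## I. Introduction

Much of distributed control rests on the expectation that a locally coupled plant can be controlled well from nearby measurements. There is strong support for this. Riccati gains of spatially-invariant systems decay exponentially in space [2], and truncated state feedback gains remain stabilizing [3]. For discrete-time LQR under uniform regularity and graph growth assumptions, the truncation radius needed for a given accuracy does not depend on network size [4]. An analogous result was recently obtained for truncated closed-loop responses [5].

For dynamic controllers, "local" has several meanings. Jensen and Bamieh [1] compare three: sparsity of the controller's transfer matrix, of a state-space realization, and of the closed loop, as in System Level Synthesis (SLS) [6]. They prove that a sparse closed loop yields a sparse realization. They also give a relative feedback problem that is solved by a sparse transfer matrix, but for which closed-loop design is infeasible.

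This leaves the opposite comparison open. By [1, Prop. 7.1], a controller with a sparse closed loop need not itself be sparse. One could still hope that *some* sparse controller, perhaps with a wider band and many more states, performs comparably. That would strengthen [1, Thm. 4.1(b)] and would agree with the state feedback results above. We show that it fails by an exponential factor, and we find how much wider the band must be in our example.

The classical obstruction to sparse control is an unstable fixed mode [7], [8], which makes the design problem infeasible. Our plant can be stabilized with band size one for every $N$. Its obstruction is quantitative and comes from a winding number. Topological obstructions to strong and simultaneous stabilization appear in [9], [10]. The winding number we use is the flow of Kitaev [11], which for permutations is the index studied by Lindner and Strang [12]. We convert it into a cost with a Poisson integral, following [13]. To our knowledge, the determinant inequality of Lemma 4.2, the construction of Lemma 4.3 and the resulting threshold are new.

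### Contributions & Paper Structure

Section II introduces the plant. Section III reduces controller design to a two-point interpolation problem and gives a local closed loop of bounded cost. Section IV shows that *the optimal cost with a banded controller has exponent of order $N/b^2$*, on rings and on tori. It also shows that *bounded cost at band size $\sqrt N$ requires breaking spatial invariance*. Section V discusses open questions. Longer proofs are in the Appendix.

## II. Problem Set-up & Motivation

Sites are indexed by $\mathbb Z_N$ with $N\ge4$, and $S$ is the cyclic shift, $Se_j=e_{j+1}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Controllers $u=Ky$ are proper real-rational matrices of any order. A proper transfer matrix is *stable* if it has no poles in $\operatorname{Re}s\ge0$. The closed loop
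$$\Phi=\begin{bmatrix}\Phi_{xx}&\Phi_{xy}\\ \Phi_{ux}&\Phi_{uy}\end{bmatrix}$$
maps state disturbances and measurement noise to state and control.

### A. Locality & Relative Feedback

A matrix has *band size* $b$ if its $(i,j)$ block vanishes whenever sites $i$ and $j$ are more than $b$ apart on the ring. In the terminology of [1], a controller $K$ is:

- *TF-structured* with band size $b$ if $K(s)$ has band size $b$;
- *CLTF-structured* with band size $b$ if all four blocks of $\Phi(s)$ do;
- *relative* if $K(s)\mathbf 1=0$, where $\mathbf 1$ is the vector of ones.

A *network realization* has banded state and input matrices, and block diagonal output and feedthrough matrices. It is *admissible* if it is stabilizable and detectable.

### B. Motivating Example: A Ring of Non-Minimum-Phase Subsystems

The plant has state $x=(p,\xi,\eta)$, with each component in $\mathbb R^N$:
$$
\begin{aligned}
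\dot p&=-6p+8\xi-27S\eta+u+w_1,\\
\dot\xi&=\xi+p+w_2,\\
\dot\eta&=2\eta+p+w_3,\\
y&=p+v.
\end{aligned}\tag{1}
$$
Each site has one actuator and one sensor and is driven by one neighbor. The cost is the $\mathcal H_2$ norm per site from $(w,v)$ to $(x,u)$:
$$J(K)^2=\frac1{2\pi N}\int_{\mathbb R}\|\Phi(\mathrm i\omega)\|_F^2\,d\omega .$$
We set $J(K)=\infty$ if $\Phi$ is unstable. The quantity of interest is
$$J_{\rm TF}(N,b)=\inf\{J(K):K\text{ has band size }b\}.$$

## III. Closed-Loop Parameterization

Define
$$g=\frac{(s-1)(s-2)}{(s+1)^3},\qquad \tau=\frac{27(s-1)}{(s+1)^3},\qquad \Delta=(1-\tau)I+\tau S .$$
The transfer matrix of (1) from $u$ to $y$ is $H^{-1}$, where
$$H=\Big(s+6-\frac8{s-1}\Big)I+\frac{27}{s-2}S=g^{-1}\Delta .$$
It vanishes at $s=1$ and $s=2$, where $\tau(1)=0$ and $\tau(2)=1$. We will also use the stable function
$$\kappa=\frac{\tau(1-\tau)}{g}=\frac{27(s-2)(s+7)}{(s+1)^3}.$$
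To a controller $K$ we associate
$$\Theta=(\Delta-gK)^{-1}.\tag{2}$$
This matrix is proper, with $\Theta(\infty)=I$. For $b\ge1$, *the controller has band size $b$ exactly when $\Theta^{-1}$ does.*

**Lemma 3.1.**

*(a) If $\Phi$ is stable, then $\Theta$ is stable and*
$$\Theta(1)=I,\qquad\Theta(2)=S^{-1}.\tag{3}$$
*The block of $\Phi$ from $w_1$ to $p$ is $g\Theta$.*

*(b) Let $X(t)$ be a real polynomial matrix with $X(0)=I$ and $X(1)=S^{-1}$. Then $K_X=g^{-1}(\Delta-X(\tau)^{-1})$ is strictly proper, and*
$$J(K_X)\le C\max_{|t|\le27}\|X(t)\|,$$
*with the maximum taken over complex $t$. The controller $K_X$ is relative if $X\mathbf 1\equiv\mathbf 1$, and stable if $\det X\equiv1$.*

*Proof:* See Appendix A. ∎

For closed-loop design it is enough to make $\Theta$ itself banded, and linear interpolation does this.

**Proposition 3.2.** *Plant (1) has a relative, spatially-invariant controller with $J\le C$ that is CLTF-structured with band size two. This controller has an admissible nearest neighbor network realization with three states per site.*

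*Proof:* Apply Lemma 3.1(b) with $X=(1-t)I+tS^{-1}$. Then
$$\Delta\Theta-I=\Theta\Delta-I=\tau(1-\tau)(S+S^{-1}-2I).$$
The closed loops, given by (9) in Appendix A, therefore contain only $S^{-1},I,S,S^2$. The controller can be written as
$$r=(S+S^{-1}-2I)y+(I-S^{-1})\tau r,\qquad u=\kappa r .$$
Realizing the strictly proper filter $[\tau\;\;\kappa]^T$ with three states at each site gives a network realization.

The characteristic polynomials of this realization and of the plant are $(s+1)^{3N}\det\Theta$ and $(s+1)^{3N}\det\Delta$. Since $\det(I-H^{-1}K)=1/\det(\Theta\Delta)$, that of the interconnection is $(s+1)^{6N}$. Hence the realization is admissible. ∎

## IV. Performance Gap

Making $\Theta^{-1}$ banded is far more expensive.

**Theorem 4.1.** *For plant (1) and all integers $1\le b\le N/4$,*
$$\frac2{27}\,3^{N/(4b^2)}\;\le\;J_{\rm TF}(N,b)\;\le\;C^{\,1+N/b^2}.\tag{4}$$
*If $b\ge25$, the upper bound is achieved by a relative controller. If in addition $N$ is odd, this controller is stable.*

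Thus $J_{\rm TF}(N,b)$ stays bounded as $N$ grows if and only if $b/\sqrt N$ stays bounded away from zero. For fixed $b$, it exceeds the cost in Proposition 3.2 by a factor exponential in $N$. The lower bound allows controllers that are unstable, spatially varying and not relative.

The idea is that $\Theta^{-1}$ must pass from $I$ at $s=1$ to $S$ at $s=2$, and only the second of these winds around the ring. To measure this, we isolate the part of the determinant that winds.

For later use we work with $q\ge1$ copies of the ring. There are $\nu=qN$ sites, with $q$ at each *position* in $\mathbb Z_N$. Band size refers to positions only, and $S$ shifts every copy.

Let $\pi$ be a permutation of the sites that changes the position of each site $j$ by some $\delta_j\in[-b,b]$. Its *winding number* is $\operatorname{wind}(\pi)=N^{-1}\sum_j\delta_j$. For an invertible matrix $T$ of band size $b$, define
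$$f(T)=\frac1{\det T}\sum_{\operatorname{wind}(\pi)=q}\operatorname{sgn}(\pi)\prod_jT_{\pi(j),j}.\tag{5}$$

**Lemma 4.2.** *Let $1\le b\le N/4$ and $m=\lfloor N/(4b)\rfloor$. Every invertible complex $\nu\times\nu$ matrix $T$ of band size $b$ satisfies*
$$|f(T)|^m\,|\det T^{-1}|\le\Big(\frac{2\|T^{-1}\|_F}{\sqrt\nu}\Big)^{\nu}.$$

*Proof:* See Appendix B. ∎

The right side involves only $T^{-1}$. This is what lets us handle controllers with any number of unstable poles. The matching upper bound comes from the following construction.

**Lemma 4.3.** *Let $25\le b\le N/4$. There is a real $N\times N$ polynomial matrix $X$ whose inverse has band size $b$, such that*
$$X(0)=I,\quad X(1)=S^{-1},\quad X\mathbf 1\equiv\mathbf 1,\quad\max_{|t|\le27}\|X(t)\|\le C^{1+N/b^2}.$$
*If $N$ is odd, then $\det X\equiv1$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 4.1:* We prove the lower bound for $q$ copies of (1), with $N$ replaced by $\nu$ in the definition of $J$. The controller may couple the copies. Lemma 3.1(a) holds with the same proof.

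Let $K$ have band size $b$ and finite cost. Put $T=\Theta^{-1}$ and
$$h(s)=f(T(s))^m\det\Theta(s).$$
By Lemma 4.2, for all but finitely many $s$,
$$|h(s)|\le\big(2\|\Theta(s)\|_F/\sqrt\nu\big)^\nu.\tag{6}$$
Since $h$ is rational and $\Theta$ is stable, $h$ is bounded and analytic in $\operatorname{Re}s\ge0$.

By (3), $T$ is analytic near $1$ and $2$. From $T(2)=S$ we get $|h(2)|=1$. At $s=1$ every off-diagonal entry of $T$ vanishes. A permutation with winding number $q$ has total displacement $\nu$, so it moves at least $\nu/b$ sites. Hence $h$ has a zero of order $k\ge m\nu/b$ at $s=1$.

The Poisson measure of the right half plane at $s=2$ is the probability measure
$$d\mu=\frac{2\,d\omega}{\pi(4+\omega^2)}\le\frac{d\omega}{2\pi}.$$
Applying the Poisson–Jensen inequality to $h(s)\big(\frac{s+1}{s-1}\big)^k$ gives
$$\frac{m\nu}b\log3\le\int\log|h(\mathrm i\omega)|\,d\mu .\tag{7}$$
On the imaginary axis $|g|=|(s+2)/(s+1)^2|$, so $\int\log|g|\,d\mu=\log(4/9)$. Now use (6), (7), concavity of the logarithm, and the fact that $g\Theta$ is a block of $\Phi$:
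$$\frac mb\log3\le\log\frac92+\frac12\log\int\frac{\|g\Theta\|_F^2}{\nu}\,d\mu\le\log\Big(\frac92J(K)\Big).\tag{8}$$
Since $m/b\ge N/(4b^2)-1$, the lower bound follows.

For $b\ge25$, the remaining claims follow from Lemmas 4.3 and 3.1(b). For $b<25$, take
$$X=\sum_{j=0}^{N-1}(1-t)^{N-1-j}t^jS^j,\qquad X^{-1}=\frac{(1-t)I-tS}{(1-t)^N-t^N}.$$
The inverse has band size one, and $\|X\|\le N28^N$ on $|t|\le27$. Lemma 3.1(b) then gives the upper bound in (4). ∎

**Remark 1.** The lower bound uses only the response from $w_1$ to $p$. It therefore holds for stabilizing controllers even without measurement noise or a control penalty. The bounds (4) and Proposition 3.2 also hold with $\|\Phi\|_{\mathcal H_\infty}$ in place of $J$, by the first inequality in (8) and by (10) below.

**Remark 2.** A stable banded controller can be realized row by row, with no exchange of states between sub-controllers. The restriction to odd $N$ is necessary for stability. If $N$ is even, $\det(\Delta-gK)$ equals $1$ at $s=1$ and $-1$ at $s=2$. For stable $K$ it vanishes in between, so $\Theta$ is unstable.

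### A. Effects of Spatial Invariance

Without structural constraints, nothing is lost by giving the controller the symmetry of the plant [2]. With a band constraint, the loss can be very large.

**Theorem 4.4.** *Let $1\le b\le N/4$. Every circulant controller of band size $b$ for plant (1) satisfies*
$$J(K)\ge\frac c{\sqrt N}\exp\Big(\frac{cN}{b\log N}\Big).$$

*Proof:* See Appendix D. ∎

Bounded cost with circulant controllers thus requires $b=\Omega(N/\log^2N)$. At $b=\lceil\sqrt N\rceil$ their cost grows faster than any power of $N$, while $J_{\rm TF}$ is bounded.

### B. Effects of Graph Structure

Place (1) on the torus $\mathbb Z_N^d$, with $S$ shifting the first coordinate. Measure band size by the largest coordinate distance, as in [1], and normalize $J^2$ by the number of sites $N^d$.

**Proposition 4.5.** *Proposition 3.2 and Theorem 4.1 hold on $\mathbb Z_N^d$, with constants independent of $d$.*

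*Proof:* The plant consists of $q=N^{d-1}$ copies of (1). The lower bound was proved for every $q$, with arbitrary controller coupling across copies. For the upper bounds, apply the ring controller to each copy. ∎

## V. Discussion

### Which Object to Truncate

Plant (1) has a nearest neighbor controller of bounded cost. Yet no transfer matrix of band size $o(\sqrt N)$ has bounded cost, whether it comes from truncation or from direct optimization. The size-independent radius of [4] therefore does not extend to transfer matrices of continuous-time output feedback controllers. This is consistent with [2], since truncating the gains inside an observer-based realization generally leaves a full transfer matrix.

### The Two Gaps

Together with [1], Theorem 4.1 shows that under relative feedback each of TF-structured and CLTF-structured design can lose an unbounded factor to the other. In [1] the obstruction is the consensus mode at $s=0$, and the problem is infeasible. Here it is a pair of right half plane zeros, and the gap is finite for each $N$. In both examples a nearest neighbor realization avoids the obstruction.

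### Remaining Questions

Our bounds concern one family of plants and finite-dimensional LTI controllers. We do not know whether band size $O(\sqrt N)$ suffices for every locally coupled ring plant with a uniformly bounded local closed loop. We also do not know the exact exponent for circulant controllers, or whether time-varying controllers can avoid the lower bound.

## VI. Conclusion

A local closed loop guarantees a local controller realization, but it does not guarantee a local transfer matrix of comparable performance. For plant (1), a transfer matrix of band size $b\le N/4$ loses a factor whose exponent has order $N/b^2$. This factor becomes bounded at band size of order $\sqrt N$, and only spatially varying controllers attain that threshold.

## Appendix

### A. Proof of Lemma 3.1

Let
$$E=\begin{bmatrix}I\\ \frac1{s-1}I\\ \frac1{s-2}I\end{bmatrix},\quad F=\begin{bmatrix}I&\frac8{s-1}I&\frac{-27}{s-2}S\end{bmatrix},\quad R=\operatorname{diag}\Big(0,\tfrac1{s-1}I,\tfrac1{s-2}I\Big).$$
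Then (1) reads $Hp=u+Fw$ and $x=Ep+Rw$. Substituting $u=K(p+v)$ and using $(H-K)^{-1}=g\Theta$ gives
$$
\begin{aligned}
\Phi_{xx}&=gE\Theta F+R,&\Phi_{xy}&=E(\Theta\Delta-I),\\
\Phi_{ux}&=(\Delta\Theta-I)F,&\Phi_{uy}&=(\Delta\Theta-I)H.
\end{aligned}\tag{9}
$$

(a) The responses of $p,\xi,\eta$ to $w_1$ are $g\Theta$, $g\Theta/(s-1)$ and $g\Theta/(s-2)$. Their stability implies that of $\Theta$. The responses from $w_2$ to $\xi$ and from $w_3$ to $\eta$ are
$$\frac1{s-1}\Big(I+\frac{8(s-2)}{(s+1)^3}\Theta\Big),\qquad\frac1{s-2}(I-\tau\Theta S).$$
For stable $\Theta$, these two are stable exactly when (3) holds.

(b) Here $\Theta=X(\tau)$ is stable and satisfies (3). Since $\Delta-\Theta^{-1}=O(s^{-2})$ at infinity, $K_X$ is strictly proper. The two blocks just displayed are stable, and in the other blocks of $\Phi_{xx}$ the factor $g$ cancels the unstable poles. Both $\Theta\Delta-I$ and $\Delta\Theta-I$ vanish at $1$ and $2$, so the rest of (9) is stable.

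Let $M=\max_{|t|\le27}\|X(t)\|\ge1$. We have $|\tau(\mathrm i\omega)|=27/(1+\omega^2)$. The Schwarz lemma gives $\|\Theta(\mathrm i\omega)-I\|\le2M/(1+\omega^2)$, and clearly $\|\Delta(\mathrm i\omega)-I\|\le54/(1+\omega^2)$. On the imaginary axis:

- $E$ and $F$ are bounded;
- $g$ and $R$ are $O((1+\omega^2)^{-1/2})$;
- $H$ is $O((1+\omega^2)^{1/2})$.

Hence
$$\|\Phi(\mathrm i\omega)\|\le CM(1+\omega^2)^{-1/2},\tag{10}$$
and $J\le CM$ because $\Phi$ has $4N$ columns.

If $X\mathbf 1\equiv\mathbf 1$, then $K_X\mathbf 1=0$, since $\Delta\mathbf 1=\mathbf 1$. If $\det X\equiv1$, then $(1-t)I+tS-X^{-1}$ is a polynomial divisible by $t(1-t)$. So $K_X$ is $\kappa$ times a polynomial in $\tau$, and is stable. ∎

### B. Proof of Lemma 4.2

Write $\Theta=T^{-1}$. Let $T[\mathcal I,\mathcal J]$ denote the submatrix with rows $\mathcal I$ and columns $\mathcal J$.

*1) A local formula for $f$.* Route each site $j$ to $\pi(j)$ along the shorter arc of positions. At each position $q$ routes start and $q$ end. The net number of routes crossing an edge in the forward direction is therefore the same for all $N$ edges. Summing over edges shows that this number is $\operatorname{wind}(\pi)$.

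Fix the edge between positions $k-1$ and $k$. Let $\mathcal J_k$ be the sites at positions $k-b,\dots,k+b-1$. Let $\mathcal R_k$ be the sites at positions $k-2b,\dots,k+2b-1$, which are distinct because $4b\le N$. Only routes starting in $\mathcal J_k$ can cross this edge, and $\pi(\mathcal J_k)\subset\mathcal R_k$. Thus
$$\operatorname{wind}(\pi)=\#\{\text{sites of }\pi(\mathcal J_k)\text{ at positions }k,\dots,k+2b-1\}-qb .$$
In particular, the winding number depends only on the set $\pi(\mathcal J_k)$.

By Laplace expansion, the terms of $\det T$ with $\pi(\mathcal J_k)=\mathcal I$ sum to $\pm\det T[\mathcal I,\mathcal J_k]\det T[\mathcal I^c,\mathcal J_k^c]$. Jacobi's identity for complementary minors then gives
$$f(T)=\sum_{\mathcal I}\det T[\mathcal I,\mathcal J_k]\,\det\Theta[\mathcal J_k,\mathcal I],$$
where the sum is over the subsets of $\mathcal R_k$ that correspond to winding number $q$. There are at most $2^{4qb}$ of these. So for some $\mathcal I_k\subset\mathcal R_k$,
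$$|f(T)|\le2^{4qb}\,|\det T[\mathcal I_k,\mathcal J_k]|\,|\det\Theta[\mathcal J_k,\mathcal I_k]|.\tag{11}$$

*2) Combining distant edges.* Take $k=0,4b,\dots,4b(m-1)$, so that the sets $\mathcal R_k$ are disjoint. Let $\mathcal I=\bigcup\mathcal I_k$ and $\mathcal J=\bigcup\mathcal J_k$. The columns of $T$ in $\mathcal J_k$ are supported in $\mathcal R_k$, so $T[\mathcal I,\mathcal J]$ is block diagonal. Jacobi's identity also gives
$$|\det T[\mathcal I,\mathcal J]|\,|\det\Theta|=|\det\Theta[\mathcal J^c,\mathcal I^c]|.$$
Multiplying the $m$ inequalities (11) and using $4qbm\le\nu$, we obtain
$$|f(T)|^m|\det\Theta|\le2^\nu\,|\det\Theta[\mathcal J^c,\mathcal I^c]|\prod_k|\det\Theta[\mathcal J_k,\mathcal I_k]| .$$
The submatrices on the right partition both the rows and the columns of $\Theta$. The product of their determinants is thus $\pm\det\Theta'$, where $\Theta'$ is obtained from $\Theta$ by setting all other entries to zero. The arithmetic–geometric mean inequality for the squared singular values gives
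$$|\det\Theta'|\le(\|\Theta'\|_F/\sqrt\nu)^\nu\le(\|\Theta\|_F/\sqrt\nu)^\nu .\qquad∎$$

### C. Proof of Lemma 4.3

We first solve the problem on a coarse ring of $n\asymp N/b$ sites, with norm $C^n$. We then use $L\asymp b$ further sites near each coarse site to reduce the norm to $C^{1+n/L}$.

Let $\ell$ be the largest odd integer at most $b/5$. Let $n$ be the largest odd integer at most $N/\ell$, and let $L=(\ell-3)/2$. Then $\ell\ge5$, $\ell\ge b/7$, $L\ge\ell/5$ and $n\ge19$. Hence
$$n/L\le245\,N/b^2.\tag{12}$$
Let $Z$ be the $n\times n$ cyclic shift and put $\sigma=t(1-t)$. For a polynomial matrix, let $\|\cdot\|_*$ be its largest absolute row or column sum over $|t|\le27$. This norm is submultiplicative and dominates the spectral norm on that disc.

*1) The coarse ring.* Let $a(t)=\sum_{k=0}^{n-1}\binom{n-1+k}{k}t^k$. We use the identity
$$(1-t)^na(t)+t^na(1-t)=1,\tag{13}$$
familiar from wavelet theory [14]. It holds because $a$ is the Taylor polynomial of $(1-t)^{-n}$. The difference of the two sides therefore has zeros of order $n$ at both $0$ and $1$, and its degree is below $2n$.

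The coefficients of $a$ sum to at most $4^n$. For $|t|\le1/5$, the second term in (13) thus has modulus at most $(24/25)^n$, so $a(t)\ne0$. Factor $a=a_1\cdots a_n$ into real polynomials of degree at most two with $a_i(0)=1$, allowing constant factors. By the root bound, $|a_i(t)|\le C$ for $|t|\le28$. Set
$$T_0=(1-t)\operatorname{diag}\big(a_i(t)\big)+t\operatorname{diag}\big(a_i(1-t)\big)Z .$$
Then $T_0(0)=I$, $T_0(1)=Z$ and $\|T_0\|_*\le C$. Since $n$ is odd, (13) gives $\det T_0\equiv1$. Bounding cofactors gives
$$\|T_0^{-1}\|_*\le n\|T_0\|_*^{n-1}\le C_1^n$$
for an absolute constant $C_1\ge1$.

*2) Reducing the norm.* Let $Y_0=(1-t)I+tZ^{-1}$. The matrix $I-Y_0T_0$ vanishes at $0$ and $1$. It therefore equals $\sigma V$ for a polynomial matrix $V$ of band size one, and $\|V\|_*\le C$ by the maximum principle. The Newton iterate $Y=(2I-Y_0T_0)Y_0$ satisfies $\|Y\|_*\le C$ and $I-YT_0=\sigma^2V^2$. Put
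$$\rho=2C_1^{n/L}\max\{1,\|\sigma V^2\|_*\},\qquad W=\sigma V^2/\rho .$$
Then
$$\|W\|_*\le\tfrac12C_1^{-n/L},\qquad(I-\rho\sigma W)T_0^{-1}=Y.\tag{14}$$

Define two block bidiagonal matrices $U$ and $Q$, with $n\times n$ blocks indexed by $0,\dots,L$ and identity diagonal blocks. The matrix $U$ has $-W$ on its first subdiagonal. The matrix $Q$ has $-\rho\sigma I$ on its first superdiagonal. Let
$$X_1=Q\,U^{-1}\operatorname{diag}(T_0^{-1},I,\dots,I).$$
This is a polynomial matrix of determinant one. It satisfies $X_1(0)=I$ and $X_1(1)=\operatorname{diag}(Z^{-1},I,\dots,I)$.

The first block column of $U^{-1}$ is $(I,W,\dots,W^L)$. By (14), the first block column of $X_1$ is
$$\big(Y,\;WY,\;\dots,\;W^{L-1}Y,\;W^LT_0^{-1}\big).$$
The large factor $T_0^{-1}$ survives only in the last block, where $\|W^LT_0^{-1}\|_*\le2^{-L}$. The other block columns are those of $QU^{-1}$, and $\|U^{-1}\|_*\le2$. Therefore
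$$\|X_1\|_*\le C\rho\le C^{1+n/L}.\tag{15}$$

The blocks of $\operatorname{diag}(T_0,I,\dots,I)U$ are $T_0$, $I$, $-W$ or $0$. The blocks of $Q^{-1}$ are multiples of $I$. Hence every block of $X_1^{-1}$ has band size two on the coarse ring.

*3) Embedding.* Divide $\mathbb Z_N$ into $n$ consecutive arcs, of which $n-1$ have length $\ell$. The last has length in $[\ell,3\ell)$, with the same parity as $N$. Identify coordinate $k$ of block $j$ with the site at offset $j$ from the start of arc $k$, and call these sites *active*. Extend $X_1$ by the identity on the other sites to obtain $X_2$. Then $X_2^{-1}$ links only arcs at distance at most two.

*4) Relative feedback.* Let $z=X_2\mathbf 1$. For each active site $i$, the site $i+L+1$ is inactive and lies in the same arc, so $z_{i+L+1}=1$. The matrix
$$\Gamma=I+\sum_{i\ \rm active}(1-z_i)\,e_ie_{i+L+1}^T$$
therefore satisfies $\Gamma z=\mathbf 1$. It acts within arcs and has determinant one, and $\|\Gamma\|_*\le2+\|X_2\|_*$. Also $\Gamma(0)=\Gamma(1)=I$, because $X_2(0)$ and $X_2(1)$ are permutation matrices.

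*5) Completing the shift.* The permutation $\Pi=S^{-1}X_2(1)^{-1}$ sends the first site of each arc to the last site of that arc, and every other site to its predecessor. It is thus a cycle on each arc.

In a real orthonormal basis, such a cycle is a direct sum of the scalar $1$ on the constant vector, plane rotations, and, for even length only, the scalar $-1$. By the standard three-shear factorization, a rotation by $\theta\in[-\pi,\pi]$ is the value at $t=1$ of
$$\left(\begin{bmatrix}1&-t\tan\frac\theta4\\0&1\end{bmatrix}\begin{bmatrix}1&0\\t\sin\frac\theta2&1\end{bmatrix}\begin{bmatrix}1&-t\tan\frac\theta4\\0&1\end{bmatrix}\right)^2 .$$
Replace each rotation by this polynomial, and replace $-1$ by $1-2t$. The resulting matrix $\Pi(t)$ acts within arcs, fixes $\mathbf 1$, and satisfies $\Pi(0)=I$ and $\Pi(1)=\Pi$. Its spectral norm is at most $28^6$ for $|t|\le27$. If $N$ is odd, all arcs have odd length and $\det\Pi(t)\equiv1$.

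Finally, let $X=\Pi(t)\,\Gamma X_2$. Then $X(0)=I$, $X(1)=S^{-1}$ and $X\mathbf 1\equiv\mathbf 1$, and $\det X\equiv1$ for odd $N$. The norm bound follows from (12) and (15). The inverse links only arcs at distance at most two. Three consecutive arcs contain fewer than $5\ell\le b$ sites, so $X^{-1}$ has band size $b$. ∎

### D. Proof of Theorem 4.4

Assume $J(K)<\infty$. Then $\Theta$ is circulant. Its eigenvalues $\theta_1(s),\dots,\theta_N(s)$ in the Fourier basis are analytic in the right half plane, and $|\theta_k(2)|=1$.

We use the coordinate $\lambda=(s-2)/(s+2)$, in which $s=2$ is $0$ and $s=1$ is $-1/3$. The standard pointwise bound in $\mathcal H_2$ gives
$$\|g\Theta\|_F\le\sqrt N\,J(K)/\sqrt{2\operatorname{Re}s}.$$
On the circle $|\lambda|=0.9$, both $|g|$ and $\operatorname{Re}s$ are bounded below. By the maximum principle,
$$\|\Theta\|\le M:=C\sqrt N\,J(K)\qquad\text{for }|\lambda|\le0.9 .$$
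Since $J(K)\ge2/27$, we may choose $C$ so that $M\ge3$. Let $\langle\cdot\rangle$ denote the mean over $|\lambda|=1/2$.

*1) The flow.* Put $T=\Theta^{-1}$. For $i,j$ within the band, let $\delta_{ij}\in[-b,b]$ represent $i-j$ modulo $N$. By cofactor expansion,
$$\varphi:=\frac1N\sum_{i,j}\delta_{ij}T_{ij}\Theta_{ji}=\frac1{\det T}\sum_\pi\operatorname{wind}(\pi)\operatorname{sgn}(\pi)\prod_jT_{\pi(j),j}.$$
The first expression gives $|\varphi|\le b\|T\|\|\Theta\|$. The second shows that $\varphi=1$ at $s=2$. It also shows that $\varphi$ vanishes to order at least $N/b$ at $s=1$, since a permutation with nonzero winding number moves at least $N/b$ sites. Jensen's formula yields
$$\frac Nb\log\frac32\le\log(bM)+\langle\log\|T\|\rangle+\sum_{\text{poles}}\log\frac1{2|\lambda|},\tag{16}$$
where the sum is over the poles of $\varphi$ in $|\lambda|<1/2$, with multiplicity.

*2) The poles.* At a pole of $\varphi$ of order $d$, the matrix $T$ has a pole of order at least $d$. Its leading coefficient is a nonzero circulant of band size $b$. The eigenvalues of such a matrix are the values, at the $N$th roots of unity, of a nonzero Laurent polynomial with exponents in $[-b,b]$. At most $2b\le N/2$ of them vanish.

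Hence at least $N/2$ of the functions $\theta_k$ vanish there to order at least $d$, and $\det\Theta$ vanishes to order at least $dN/2$. Now $|\det\Theta|\le M^N$, and $|\det\Theta|=1$ at $\lambda=0$. Jensen's formula for $\det\Theta$ therefore bounds the sum in (16) by $2\log M$.

*3) The boundary term.* Fix $\theta=\theta_k$, with zeros $\lambda_1,\dots,\lambda_r$ in $|\lambda|<0.7$. Jensen's formula gives $r\le\log M/\log(9/7)\le4\log M$. Let $B$ be the Blaschke product of these zeros for the disc of radius $0.7$.

The function $\log(M/|\theta/B|)$ is nonnegative and harmonic in that disc, and is at most $\log M$ at the origin. By Harnack's inequality it is at most $6\log M$ on $|\lambda|=1/2$. On that circle, therefore,
$$|\theta|\ge M^{-5}|B|\ge M^{-5}\prod_{j=1}^r\frac{|\lambda-\lambda_j|}2 .$$
Let $\varepsilon=1/(8\log M)$, so that $\varepsilon r\le1/2$. If $r\ge1$, the arithmetic–geometric mean inequality gives
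$$\langle|\theta|^{-\varepsilon}\rangle\le\frac{e^{5/8}}r\sum_{j=1}^r\Big\langle\big(2/|\lambda-\lambda_j|\big)^{1/2}\Big\rangle\le C .$$
The bound $\langle|\theta|^{-\varepsilon}\rangle\le C$ is immediate if $r=0$. Since $\|T\|=\max_k|\theta_k|^{-1}$, concavity of the logarithm gives
$$\langle\log\|T\|\rangle\le\frac1\varepsilon\log\sum_k\langle|\theta_k|^{-\varepsilon}\rangle\le8\log M\,\log(CN).$$

Substituting these bounds in (16) gives $N/b\le C\log N\log M$. Since $M=C\sqrt N\,J(K)$, the theorem follows. ∎
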